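\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\He}{\mathsf{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ReLU}{\operatorname{ReLU}}
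\allowdisplaybreaks

\begin{document}

\title{How Many Neurons Does Precoding Need?\\ A Tight High-SNR Scaling Law for ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neural networks that map a channel matrix to a precoding matrix fall behind numerical algorithms when the signal-to-noise ratio (SNR) is high. In this paper, we determine how large a network has to be in order to keep up. We consider a downlink with $N$ antennas, $K$ single-antenna users, SNR $P$, and a log-concave channel density, and we allow ReLU networks of any architecture with arbitrary real weights. A multiplexing gain of two needs no hidden neuron. For every gain $d$ with $2<d\le\min\{K,N\}$, we prove that $\Theta(d^2\log P)$ neurons are necessary and sufficient as $P\to\infty$, with universal constants. The converse holds even if the network is retrained for each SNR and the powers of its beams are optimized for each channel. The matching construction uses exact arithmetic on long numbers. For independent Rayleigh fading with $N\ge K$ and sufficiently high SNR, the best sum rate with $U$ neurons is therefore of order $\min\{K\log P,\ \log P+\sqrt{U\log P}\}$. We also show that for $3\le K\le N$ the fewest convex linear regions that give the full gain number between $P^{K(K-2)/2-o(1)}$ and $P^{K^2/2+o(1)}$, and that policies with a bounded number of polynomial pieces of degree $D$ have gain at most $D+1$.
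\end{abstract}

\section{Introduction}

A base station with $N$ antennas can serve $K\le N$ users at a sum rate that grows like $K\log P$, where $P$ is the signal-to-noise ratio (SNR). The factor $K$ is the multiplexing gain, and zero-forcing (ZF) attains it. Since optimizing the precoder by iterative algorithms is slow, deep neural networks (DNNs) are now widely trained to produce it.

There are two ways of doing so. A data-driven DNN outputs the precoding matrix itself. A model-driven DNN outputs a few parameters, which are inserted into a formula containing a matrix inverse \cite{xia,kim}. The first way is more flexible, but it works poorly at high SNR. Zhao, Guo, and Yang \cite{zhao} compared a fully connected network (FNN), several convolutional networks (CNNs), and a graph neural network (GNN) with edge updates called the EdgeGNN, all with leaky ReLU activations. With four users at 30~dB, every one of them was well below the numerical benchmark. They asked when a precoding policy requires a larger DNN, and whether the high dimension of the channel matrix is the reason. Their explanation was that the inverse is not smooth at ill-conditioned channels. This explanation is qualitative, and it does not say which sum rate a DNN of a given size can reach.

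\subsection{Related Works}

The \emph{expressive power of GNNs for precoding} was examined in \cite{peng} through their ability to distinguish channel matrices. The architectures in \cite{guo1,guo2,guo3} were designed after mathematical models or the iterations of numerical algorithms, and their advantages were shown by simulation. The error bounds in \cite{zhao} concern estimation from finitely many samples. These works do not bound the sum rate of the best network in a class.

In \emph{approximation theory}, it is known that ReLU networks need a size growing with $\log(1/\epsilon)$ to approximate a smooth nonlinear function within $\epsilon$ \cite{yarotsky,liang,safran}. These bounds are proved by counting linear regions, as ours are. For inverting a well-conditioned $S\times S$ matrix, ReLU networks with $S^3$ weights up to logarithmic factors were built in \cite{kutyniok}. Variants use Strassen's algorithm \cite{romera} or quadratic activations \cite{lei}. Ji, Wu, and Xi \cite{ji} proved that approximation of the inverse fails near singular matrices. All these results prescribe a target function, whereas a precoder only has to achieve a high rate. It may rescale its beams, drop users, and choose among many beams that null the same interference. This freedom matters: two users can be served without interference by a linear function of the channel, although the inverse is neither linear nor bounded.

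In \emph{information theory}, limited feedback leads to piecewise constant policies. For $N=K$, Jindal \cite{jindal} showed that ZF with random codebooks saturates under fixed feedback and keeps the full gain with $(K-1)\log_2P$ bits per user. A ReLU network sees the channel exactly and its output varies within each region, so feedback arguments do not apply to it.

\subsection{Motivations and Contributions}

We study two questions: (Q1) how many neurons does a given sum rate require at high SNR, and (Q2) which properties of a DNN change this requirement? For log-concave channel densities, our results are the following.
\begin{itemize}
\item We bound the sum rate of every ReLU network in terms of its number of neurons, whatever its architecture and weights (Theorem~\ref{thm:conv}). With $o(\log P)$ neurons, the multiplexing gain is at most two. Any gain $d>2$ requires $(d^2/27-o(1))\log_2P$ neurons.
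\item We attain any gain $d$ with $2<d\le\min\{K,N\}$ using $\cO(d^2\log P)$ neurons as $P\to\infty$ (Theorem~\ref{thm:ach}). The converse is thus tight in both $d$ and $P$ for networks with unrestricted real weights and exact arithmetic.
\item For $3\le K\le N$, we locate the SNR exponent of the number of convex linear regions needed for the full gain between $K(K-2)/2$ and $K^2/2$ (Theorem~\ref{thm:regions}).
\item For fixed $K$ and $N$, we show that the EdgeGNN obeys the same logarithmic law in $P$ (Proposition~\ref{prop:gnn}). Replacing affine pieces by pieces of degree $D$ raises the ceiling from two to $D+1$ (Theorem~\ref{thm:degree}).
\end{itemize}
To our knowledge, these are the first matching bounds on the size of a neural precoder as a function of the multiplexing gain and the SNR. The main tool is an information inequality that relates the rates achieved on a convex region to the probability of that region.

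Section~II sets up the model, Section~III states and discusses the results, and Section~IV concludes. The proofs are in the appendices.

Notations: Logarithms are natural unless a base is shown, and $\log^+x=\max\{\log x,0\}$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\sigma$ for the spectral norm, and $[m]=\{1,\dots,m\}$. Constants in $\cO(\cdot)$ and $\Theta(\cdot)$ are universal unless we say otherwise.

\section{ReLU Networks for Learning Precoding Policy}

In this section, we define the performance measure and the class of policies that ReLU networks represent.

\subsection{Precoding Policy and Multiplexing Gain}

Let $K,N\ge2$, and let $\bH\in\mathbb{C}^{K\times N}$ be the channel matrix, with rows $\bh_k^\He$. Unless stated otherwise, $\bH$ has a log-concave density $f$ on $\mathbb{R}^{2KN}$ that does not depend on $P$ and satisfies $\E\|\bH\|^2=KN$. Let $\gamma$ be the density with independent $\mathcal{CN}(0,1)$ entries, and let
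\[
\kappa=\mathrm{KL}(f\|\gamma)<\infty
\]
be the relative entropy. The case $f=\gamma$, called \emph{Rayleigh fading} below, has $\kappa=0$. Correlated and Rician Gaussian channels with nonsingular covariance are also covered.

A policy is a measurable map from $\bH$ to $\bV=[\bv_1,\dots,\bv_K]\in\mathbb{C}^{N\times K}$. Put $g_{kj}=\bh_k^\He\bv_j$. If the $j$th beam is multiplied by $\sqrt{p_j}\ge0$ and the result is normalized to the total power, the signal-to-interference-plus-noise ratio of user $k$ is
\begin{equation}\label{eq:sinr}
\mathrm{SINR}_k(\mathbf p)=\frac{p_k|g_{kk}|^2}{\sum_jp_j\|\bv_j\|^2/P+\sum_{j\ne k}p_j|g_{kj}|^2},
\end{equation}
with $0/0=0$. We use two average sum rates,
\[
\cR=\E\sum_{k}\log(1+\mathrm{SINR}_k(\mathbf 1)),\qquad
\cR^+=\E\sup_{\mathbf p}\sum_{k}\log(1+\mathrm{SINR}_k(\mathbf p)).
\]
The first one corresponds to the output normalization in \cite{zhao}. The second one grants the policy optimal power allocation and user selection for each channel. We prove all upper bounds for $\cR^+$ and all lower bounds for $\cR\le\cR^+$, so every result holds for both.

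The \emph{multiplexing gain} of a family of policies indexed by $P$ is $\liminf_{P\to\infty}\cR/\log P$, with $K$, $N$, and $f$ fixed. We write $\Lambda=\log(1+P)$.

\subsection{Linear Regions of the GNN, CNNs, and FNN}

A \emph{ReLU network with $U$ neurons} takes the real and imaginary parts of $\bH$ as inputs. Each neuron applies $\ReLU(x)=\max\{x,0\}$ to an affine function of the inputs and of earlier neurons. The outputs are affine in the inputs and neurons. The weights are arbitrary real numbers and may depend on $P$ and $f$. This model includes skip connections and sum or mean pooling. A leaky ReLU or a maximum of two numbers costs one neuron.

For example, the EdgeGNN of \cite{zhao}, with biases allowed, keeps a vector $\mathbf d_{k,n}\in\mathbb{R}^C$ for each user--antenna pair and updates it by
\begin{equation}\label{eq:gnn}
\mathbf d_{k,n}\leftarrow\ReLU\Big(\mathbf W_1\mathbf d_{k,n}+\mathbf W_2\sum_{n'}\mathbf d_{k,n'}+\mathbf W_3\sum_{k'}\mathbf d_{k',n}+\mathbf c\Big).
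\end{equation}
The weights change between layers, and the output layer has no activation. A hidden layer has $KNC$ neurons. The same is true of a size-preserving convolutional layer with $C$ feature maps.

We call a policy \emph{piecewise affine with $M$ regions} if, up to a null set, the input space is partitioned into at most $M$ convex sets on each of which the policy is real-affine. Continuity is not required. By induction over the neurons, the inputs that produce a given activation pattern form a convex set on which the network is affine. Hence
\begin{equation}\label{eq:count1}
\log M\le U\log2 .
\end{equation}
Moreover, $W\ge2KN$ hyperplanes cut $\mathbb{R}^{2KN}$ into at most $(eW/(2KN))^{2KN}$ full-dimensional cells. Applying this layer by layer, as in \cite{raghu}, to a network with $L$ hidden layers of at most $KNC$ neurons, $C\ge2$, gives
\begin{equation}\label{eq:count2}
\log M\le2KNL\log(eC/2).
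\end{equation}

\section{Understanding the Performance at High SNR}

In this section, we first explain why two streams are special. We then find the size needed for more streams and compare architectures.

\subsection{Preliminary}

Let $\bA=[a_{ij}]$ be the top left $2\times2$ block of $\bH$. Serve the first two users from the first two antennas with
\begin{equation}\label{eq:adj}
\operatorname{adj}(\bA)=\begin{bmatrix}a_{22}&-a_{12}\\-a_{21}&a_{11}\end{bmatrix}.
\end{equation}
Since $\bA\operatorname{adj}(\bA)=\det(\bA)\bI$, both users have SINR equal to $P|\det\bA|^2/\|\bA\|^2$. This policy is linear, so multiplexing gain two needs no neuron.

With three streams, each beam has to avoid two other users. An affine beam can do so accurately only on a small set of channels, and covering the channel distribution then takes many regions. The difficulty is to quantify this for all affine maps and all power levels, and to show that the costs of different beams add up.

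\subsection{How Many Neurons Are Needed?}

\begin{theorem}\label{thm:conv}
For all $K,N\ge2$ and $P>0$, every piecewise affine policy with $M$ regions satisfies
\begin{equation}\label{eq:main}
\cR^+\le\max\Big\{2\Lambda,\ \sqrt{27\,\Lambda\log M}\Big\}+5\kappa+\cO\big(K\log(KN)\big).
\end{equation}
In particular, ReLU networks with multiplexing gain $d>2$ have $U\ge(d^2/27-o(1))\log_2P$ neurons.
\end{theorem}
\begin{proof}
Appendices~\ref{app:region} and~\ref{app:conv} prove \eqref{eq:main}. The last claim follows from \eqref{eq:count1}.
\end{proof}

For $N\ge K$, a ReLU network of fixed size therefore achieves asymptotically at most the fraction $2/K$ of the optimal sum rate. Unlimited data and retraining at each SNR do not change this. The cost also jumps at $d=2$, since a gain of $2+\epsilon$ already requires about $(4/27)\log_2P$ neurons. A nonconstant neuron has a nonzero incoming weight, so the same bound holds for the number of nonzero weights, when shared weights are counted at each use.

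\begin{theorem}\label{thm:ach}
Let $S\le\min\{K,N\}$ be a positive integer, let $P\ge3$, and let $\bH$ have any density. There are ReLU networks with
\[
\cO\big(S^2(\log P+\log^2S)\big)
\]
neurons and nonzero weights whose multiplexing gain is at least $S$. Under Rayleigh fading, they achieve $\cR\ge S\log P-\cO(S\log(2S\log P))$.
\end{theorem}
\begin{proof}
The construction is given in Appendix~\ref{app:ach}.
\end{proof}

The construction packs a column of a matrix into one number with $\cO(S\log(SP))$ binary digits. It shows that the converse is tight in order for the class of all ReLU networks, and it is not meant as a practical design. If the entries are multiplied separately, the same proof uses short numbers and gives $S^3$ in place of $S^2$.

\begin{corollary}\label{cor:law}
(i) For $2<d\le\min\{K,N\}$, the number of neurons needed for multiplexing gain $d$ is $\Theta(d^2\log P)$ as $P\to\infty$.

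(ii) There is a universal constant $c_0$ with the following property. Under Rayleigh fading, if $N\ge K\ge2$ and $\log P\ge c_0K\log(KN)$, then for every $U\ge0$ the supremum of $\cR$ over ReLU networks with $U$ neurons is
\[
\Theta\Big(\min\big\{K\log P,\ \log P+\sqrt{U\log P}\big\}\Big).
\]
\end{corollary}
\begin{proof}
For (i), use Theorem~\ref{thm:conv}, and Theorem~\ref{thm:ach} with $S=\lceil d\rceil$. The upper bound in (ii) follows from \eqref{eq:count1}, \eqref{eq:main}, and $\cR^+\le K\log(1+NP)$. For the lower bound, take $c_0$ large. Then for every $S\le K$, Theorem~\ref{thm:ach} gives $\cR\ge\frac12S\log P$ with at most $cS^2\log P$ neurons, where $c$ is universal. Choose the largest $S\le K$ that fits within $U$. If none fits, then $U<c\log P$, and \eqref{eq:adj} gives $\cR\ge2\log P-\cO(1)$.
\end{proof}

When complexity is measured by regions, we also obtain the leading constant for large $K$.

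\begin{theorem}\label{thm:regions}
Fix $3\le K\le N$. Piecewise affine policies with multiplexing gain $K$ have $M\ge P^{K(K-2)/2-o(1)}$ regions. There are such policies with $M\le P^{K^2/2+o(1)}$ regions.
\end{theorem}
\begin{proof}
Both bounds are proved in Appendix~\ref{app:regions}.
\end{proof}

For comparison, the feedback scheme of \cite{jindal} has $P^{K(K-1)}$ constant pieces. For large $K$, affine pieces on convex regions halve this exponent and cannot do better.

Corollary~\ref{cor:law} settles Q1 up to constant factors. The asymptotic size is determined by the number of streams and the SNR in decibels. Its order does not depend on the number of antennas or on a fixed nonsingular channel correlation. As far as the multiplexing gain is concerned, ill-conditioning is neither sufficient nor necessary for hardness. It is not sufficient, because \eqref{eq:adj} is linear and has the full gain for $K=N=2$, where Rayleigh channels can be arbitrarily ill-conditioned. It is not necessary, because Theorem~\ref{thm:conv} applies to the uniform density on a small ball around a multiple of $[\bI_K\ \mathbf 0]$, on which all condition numbers are close to one.

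\subsection{Can a Matched Inductive Bias Remove the Ceiling?}

The EdgeGNN has the permutation symmetries of the precoding problem. The next proposition shows that its dependence on the SNR is nevertheless the same as that of an unstructured network.

\begin{proposition}\label{prop:gnn}
Fix $3\le K\le N$.

(i) Let a family of EdgeGNNs, CNNs, or FNNs with ReLU or leaky ReLU activations have $L$ hidden layers of at most $KNC$ neurons, $C\ge2$. If its multiplexing gain is $d>2$, then
\[
L\log(eC/2)\ge\Big(\frac{d^2}{54KN}-o(1)\Big)\log P .
\]

(ii) For every $\epsilon>0$, one fixed EdgeGNN \eqref{eq:gnn} has multiplexing gain at least $2-\epsilon$. EdgeGNNs with $C=\cO(1)$ and $L=\cO(\log P)$ attain gain at least $K-\epsilon$. These constants depend on $K$, $N$, $f$, and $\epsilon$.
\end{proposition}
\begin{proof}
Part (i) follows from \eqref{eq:count2} and \eqref{eq:main}. Part (ii) is proved in Appendix~\ref{app:gnn}.
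\end{proof}

To exceed gain two at fixed width, the depth must thus grow linearly with the SNR in decibels. At fixed depth, the width must grow as a power of the SNR.

\subsection{Extension to DNNs with Multiplications}

A DNN that also multiplies hidden values represents a piecewise polynomial policy, whose pieces need not be convex.

\begin{theorem}\label{thm:degree}
Suppose that the input space is partitioned into $M$ measurable sets, on each of which $\bV$ is a polynomial of degree at most $D$ in the real and imaginary parts of $\bH$. Then
\[
\cR^+\le(D+1)\Lambda+c\,(1+\log M),
\]
where $c$ depends only on $K$, $N$, $D$, and $f$. If $D+1\le\min\{K,N\}$, a single polynomial of degree $D$ attains multiplexing gain $D+1$.
\end{theorem}
\begin{proof}
This is shown in Appendix~\ref{app:degree}.
\end{proof}

This gives our answer to Q2. For piecewise polynomial DNNs of bounded size, the ceiling is set by the degree. A layer of pairwise products at most doubles the degree, so the full gain $K$ needs at least $\log_2(K-1)$ such layers. The model-driven DNNs of \cite{xia,kim} are outside the scope of the ceiling because they compute the inverse by a formula.

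Smooth activations and softmax attention are not covered either, and some such restriction is unavoidable. With an activation that has a nonzero second derivative at a point, a second difference approximates $x^2$ arbitrarily well on bounded sets \cite{pinkus}. A network of fixed size can then imitate multiplications, provided that its weights are allowed to grow with the SNR.

\section{Conclusion}

We determined, up to universal constants, the number of ReLU neurons that a given multiplexing gain requires under a log-concave channel density. Two streams are free, and any feasible gain $d>2$ costs $\Theta(d^2\log P)$ neurons. The obstruction comes from piecewise linearity and is present even for well-conditioned channels. Our results concern what networks can represent and say nothing about training. The additive term in \eqref{eq:main} has not been optimized and is not intended to predict rates at moderate SNR. It remains open whether the quadratic dependence on $d$ is attainable with short numbers.

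\appendices

\section{Rates and Information in One Region}\label{app:region}

Fix a convex region of positive probability on which $\bV$ is affine and not identically zero. The conditional law $\mu$ of $\bH$ on this region has a log-concave density. In this appendix, $\bH$ has law $\mu$, and
\[
b=\mathrm{KL}(\mu\|\gamma),\qquad \rho=(20KN)^2,\qquad a=\E\log(1+\|\bH\|^2)+c_1\log(KN).
\]
The universal constant $c_1$ is large enough that $a\ge\log(K\rho)\ge3$ and that Lemma~\ref{lem:det} holds.

We use the Carbery--Wright inequality \cite[Theorem~8]{cw} in the following form. There is a universal $c\ge1$ such that, under any log-concave density, a nonzero polynomial $u\ge0$ of degree at most $r$ satisfies $\Pr(u\le t\,\E u)\le c\,r\,t^{1/r}$ for all $t>0$. For $m$ such polynomials, we obtain
\begin{equation}\label{eq:cw}
\E\log^+\max_i\frac{\E u_i}{u_i}\le r\big(1+\log(crm)\big),\qquad
\E\log^+\max_i\frac{u_i}{\E u_i}\le\log(1+m).
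\end{equation}
The first bound follows by integrating a union bound, and the second by Jensen's inequality.

Let $s_k(\mathbf p)$ and $z_k(\mathbf p)$ be the expectations of the numerator and the denominator in \eqref{eq:sinr}.

\begin{lemma}\label{lem:power}
With the supremum on the right taken over deterministic $\mathbf p$ for which the $z_k(\mathbf p)$ are positive,
\[
\E\sup_{\mathbf p}\sum_k\log(1+\mathrm{SINR}_k(\mathbf p))\le\sup_{\mathbf p}\sum_k\log\Big(1+\frac{s_k(\mathbf p)}{z_k(\mathbf p)}\Big)+\cO(K\log K).
\]
\end{lemma}
\begin{proof}
The denominator in \eqref{eq:sinr} is $\sum_jp_ju_{kj}$, where $u_{kj}=\|\bv_j\|^2/P+1_{\{j\ne k\}}|g_{kj}|^2$ has degree at most four. Omitting the polynomials that vanish identically, put
\[
\xi=\max\Big\{1,\max_{k,j}\frac{\E u_{kj}}{u_{kj}}\Big\},\qquad
\xi'=\max\Big\{1,\max_k\frac{|g_{kk}|^2}{\E|g_{kk}|^2}\Big\}.
\]
Then $\mathrm{SINR}_k(\mathbf p)\le\xi\xi's_k(\mathbf p)/z_k(\mathbf p)$ for all $k$ and all admissible $\mathbf p$ simultaneously. The other $\mathbf p$ give rate zero. By \eqref{eq:cw}, $\E\log(\xi\xi')=\cO(\log K)$.
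\end{proof}

From now on, we fix an admissible $\mathbf p$ and absorb $\sqrt{p_j}$ into $\bv_j$. This changes neither $a$ nor $b$. We number the users so that $0<z_1\le\dots\le z_K$. For $\cI\subseteq[K]$ and $\tau>0$, define
\[
r_k=\log\Big(1+\frac{s_k}{z_k}\Big),\qquad \bQ_j=\E\,\bv_j\bv_j^\He,\qquad
\Phi_\cI(\tau)=\log\det\Big(\bI+\frac1\tau\sum_{j\in\cI}\bQ_j\Big),
\]
and write $\Phi_j=\Phi_{\{j\}}$. We have $\tr\bQ_j\le Pz_1$ for all $j$, and $\E|g_{kj}|^2\le z_k$ for $j\ne k$.

\begin{lemma}\label{lem:det}
For all $\cI$, $\tau$, and $j$,
\begin{align}
\sum_{i\in\cI}\log\Big(1+\frac{s_i}{\max\{z_i,\tau\}}\Big)&\le\Phi_\cI(\tau)+|\cI|a,\label{eq:det}\\
r_j\le\log(1+\tr\bQ_j/z_j)+a&\le\Lambda+a.\label{eq:one}
\end{align}
\end{lemma}
\begin{proof}
Put $\bar z_i=\max\{z_i,\tau\}$ and $u_i=\sum_{l\in\cI\setminus\{i\}}|g_{il}|^2$. When $s_i>0$,
\[
\log\Big(1+\frac{s_i}{\bar z_i}\Big)\le\log\Big(1+\frac{|g_{ii}|^2}{\tau+u_i}\Big)+\log^+\frac{s_i}{|g_{ii}|^2}+\log\Big(1+\frac{u_i}{\bar z_i}\Big).
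\]
The last two terms have expectation $\cO(1)$, by \eqref{eq:cw} and $\E u_i\le\bar z_i$. When $s_i=0$, the left side is zero.

Let $\bG=[g_{il}]_{i,l\in\cI}$, and let $\bV_\cI$ contain the beams in $\cI$. Consider the channel $\bG$ with independent $\mathcal{CN}(0,1)$ inputs and noise variance $\tau$. The mutual informations between its corresponding inputs and outputs add up to at most the joint mutual information. Together with $\bG^\He\bG\preceq\|\bH\|^2\bV_\cI^\He\bV_\cI$, this gives
\[
\sum_{i\in\cI}\log\Big(1+\frac{|g_{ii}|^2}{\tau+u_i}\Big)\le\log\det\Big(\bI+\frac{\bG^\He\bG}{\tau}\Big)
\le|\cI|\log(1+\|\bH\|^2)+\log\det\Big(\bI+\frac{\bV_\cI^\He\bV_\cI}{\tau}\Big).
\]
The last term equals $\log\det(\bI+\bV_\cI\bV_\cI^\He/\tau)$, whose expectation is at most $\Phi_\cI(\tau)$ by concavity. This proves \eqref{eq:det}. For $\cI=\{j\}$ and $\tau=z_j$, the same term is $\log(1+\|\bv_j\|^2/z_j)$, and Jensen's inequality gives \eqref{eq:one}.
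\end{proof}

Let $\bH'$ be an independent copy of $\bH$, with beams $\bv_j'$, and put
\[
\beta_{kj}=\bh_k^\He\bv_j'+\bh_k'^\He\bv_j .
\]
The next lemma uses both the convexity of the region and the affinity of the policy.

\begin{lemma}\label{lem:polar}
$\E|\beta_{kj}|^2\le2\rho\,\E|g_{kj}|^2$.
\end{lemma}
\begin{proof}
Let $n=2KN$, $\lambda=1/(4n)$, and $\eta=\lambda/(1-\lambda)$, and let $\varphi$ be the density of $\mu$. Suppose that $y=(1-\lambda)x+\lambda x'$ and $\varphi(x')>0$. Log-concavity gives $\varphi(x)\le\varphi(y)^{1+\eta}\varphi(x')^{-\eta}$. Using it once more,
\[
\varphi(x)\varphi(x')\le\varphi(y)\,\varphi(y)^\eta\varphi(x')^{1-\eta}\le\varphi(y)\,\varphi\big(\eta y+(1-\eta)x'\big).
\]
We integrate over $x'$ with $y$ fixed. The density of $\mathbf Z=(1-\lambda)\bH+\lambda\bH'$ at $y$ is then at most
\[
(1-\lambda)^{-n}(1-\eta)^{-n}\varphi(y)=(1-2\lambda)^{-n}\varphi(y)\le2\varphi(y).
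\]
Since $\bh_k$ and $\bv_j$ are real-affine in the channel,
\[
g_{kj}(\mathbf Z)=(1-\lambda)^2g_{kj}(\bH)+\lambda^2g_{kj}(\bH')+\lambda(1-\lambda)\beta_{kj}.
\]
The triangle inequality yields $\lambda(1-\lambda)\|\beta_{kj}\|_{L^2}\le(\sqrt2+1)\|g_{kj}\|_{L^2}$. As $\lambda(1-\lambda)\ge3/(16n)$, we get $\|\beta_{kj}\|_{L^2}\le13n\|g_{kj}\|_{L^2}$. Finally, $(13n)^2\le2\rho$.
\end{proof}

The following inequality is the core of the converse. Its proof reveals noisy versions of the beams in $\cI$. Each beam is paid for once, but it constrains the channels of all the other users in $\cJ$.

\begin{lemma}\label{lem:info}
Let $\cI,\cJ\subseteq[K]$ be nonempty and let $\tau\ge\rho\max_{k\in\cJ}z_k$. Then
\begin{equation}\label{eq:info}
b+\sum_{j\in\cI}\Phi_j(\tau)\ge\sum_{k\in\cJ}\Big(\Phi_{\cI\setminus\{k\}}(|\cI|\tau)-1\Big).
\end{equation}
In particular, if $|\cJ|=m\ge2$ and $j\notin\cJ$, then
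\begin{equation}\label{eq:single}
\log(1+\tr\bQ_j/\tau)\le\Phi_j(\tau)\le\frac{b+m}{m-1}.
\end{equation}
\end{lemma}
\begin{proof}
For $j\in\cI$, let $\by_j=\bv_j+\sqrt\tau\,\bw_j$, where the $\bw_j\sim\mathcal{CN}(\mathbf 0,\bI_N)$ are independent of each other and of $\bH$. Put $\bY=(\by_j)_{j\in\cI}$ and
\[
\hat\bh_k=\E[\bh_k\mid\bY],\qquad\tilde\bh_k=\bh_k-\hat\bh_k,\qquad\bS_k=\E\,\tilde\bh_k\tilde\bh_k^\He .
\]
Let $(\bH',\bY')$ be an independent copy of $(\bH,\bY)$. For $k\in\cJ$ and $j\in\cI\setminus\{k\}$, consider
\[
\Psi=\bh_k^\He\by_j'+\bh_k'^\He\by_j=\beta_{kj}+\sqrt\tau\,(\bh_k^\He\bw_j'+\bh_k'^\He\bw_j).
\]
By Lemma~\ref{lem:polar} and the choice of $\tau$,
\[
\E|\Psi|^2=\E|\beta_{kj}|^2+2\tau\E\|\bh_k\|^2\le2\tau(1+\E\|\bh_k\|^2).
\]
We also have
\[
\Psi=\tilde\bh_k^\He\by_j'+\tilde\bh_k'^\He\by_j+\big(\hat\bh_k^\He\by_j'+\hat\bh_k'^\He\by_j\big).
\]
These three terms are orthogonal in $L^2$. The first has mean zero given $(\bY,\bH',\bY')$, which determines the other two. The second has mean zero given $(\bY,\bY')$, which determines the third. By independence, each of the first two has second moment $\tr(\bS_k(\bQ_j+\tau\bI))$. Therefore
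\begin{equation}\label{eq:trace}
\tr\big(\bS_k(\bI+\bQ_j/\tau)\big)\le1+\E\|\bh_k\|^2 .
\end{equation}

Let $\mathrm h(\cdot)$ denote differential entropy. A circular Gaussian maximizes entropy for a given second moment matrix. Thus $I(\bH;\bY)\le\sum_{j\in\cI}\Phi_j(\tau)$ and $\mathrm h(\bH\mid\bY)\le\sum_k\log\det(\pi e\bS_k)$. The entropy $\mathrm h(\bH)$ is finite, so each $\bS_k$ is nonsingular. Since $b=-\mathrm h(\bH)+KN\log\pi+\E\|\bH\|^2$, we obtain
\begin{equation}\label{eq:entropy}
b+\sum_{j\in\cI}\Phi_j(\tau)\ge\sum_{k=1}^K\Big(\E\|\bh_k\|^2-N-\log\det\bS_k\Big).
\end{equation}
For $\bB\succ0$, we have $\log\det(\bS_k\bB)\le\tr(\bS_k\bB)-N$. The $k$th term in \eqref{eq:entropy} is hence at least
\[
\log\det\bB+\E\|\bh_k\|^2-\tr(\bS_k\bB).
\]
The choice $\bB=\bI$ shows that every term is nonnegative. If $k\in\cJ$ and $\cI\setminus\{k\}$ is nonempty, let $\bB$ be the average of $\bI+\bQ_j/\tau$ over $j\in\cI\setminus\{k\}$. By \eqref{eq:trace}, the term is then at least $\log\det\bB-1\ge\Phi_{\cI\setminus\{k\}}(|\cI|\tau)-1$. This proves \eqref{eq:info}. For $\cI=\{j\}$ with $j\notin\cJ$, it reads $b+\Phi_j(\tau)\ge m(\Phi_j(\tau)-1)$, which gives \eqref{eq:single}.
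\end{proof}

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

We derive two bounds in one region, with the notation of Appendix~\ref{app:region}, and then average them.

\emph{1) Many streams.} For $2\le m<K$, take $\cJ=[m]$, $\cI=\{m+1,\dots,\min\{2m,K\}\}$, and $\tau=\rho z_m$. By \eqref{eq:info}, \eqref{eq:single}, and $|\cI|\le m$,
\[
\Phi_\cI(|\cI|\tau)\le1+\frac bm+\frac{b+m}{m-1}\le3+\frac{3b}{m}.
\]
For $j\in\cI$, we have $\max\{z_j,|\cI|\tau\}\le K\rho z_j$. Applying \eqref{eq:det} at the level $|\cI|\tau$ gives $\sum_{j\in\cI}r_j\le3b/m+3|\cI|a$. We add these bounds for $m,2m,4m,\dots$ and obtain
\begin{equation}\label{eq:tail}
\sum_{j>m}r_j\le\frac{6b}{m}+3Ka .
\end{equation}
This is trivial for $m\ge K$. Bounding the other rates by \eqref{eq:one}, we get for every integer $m\ge2$
\begin{equation}\label{eq:b1}
\sum_kr_k\le m\Lambda+\frac{6b}{m}+\cO(Ka).
\end{equation}

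\emph{2) The third stream.} We claim that
\begin{equation}\label{eq:b2}
\sum_kr_k\le\max\{2\Lambda,\ \Lambda+5b\}+\cO(Ka).
\end{equation}
If $K=2$, or if $\tr\bQ_l<z_3$ for all $l\ge3$, then \eqref{eq:one} gives the bound $2\Lambda+\cO(Ka)$. Otherwise, choose $l\ge3$ with $\tr\bQ_l\ge z_3$. Apply \eqref{eq:single} to beam $l$ with $\cJ=\{1,2\}$ and $\tau=\rho z_2$, and to beam $2$ with $\cJ=\{1,3\}$ and $\tau=\rho z_3$. This yields
\[
\log\frac{z_3}{\rho z_2}\le b+2,\qquad\log\Big(1+\frac{\tr\bQ_2}{\rho z_3}\Big)\le b+2 .
\]
Hence $\log(1+\tr\bQ_2/z_2)\le2b+4+2\log\rho$, and $r_2\le2b+\cO(a)$ by \eqref{eq:one}. Adding $r_1\le\Lambda+a$ and \eqref{eq:tail} with $m=2$ proves \eqref{eq:b2}.

\emph{3) Averaging.} The right sides of \eqref{eq:b1} and \eqref{eq:b2} do not depend on $\mathbf p$. By Lemma~\ref{lem:power}, they bound the conditional value of $\cR^+$ on the region. They also do so on regions where $\bV$ vanishes.

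Let the regions of positive probability have probabilities $\pi_i$, laws $\mu_i$, and parameters $a_i,b_i$. Jensen's inequality gives $\sum_i\pi_ia_i=\cO(\log(KN))$. Since $b_i=\log(1/\pi_i)+\E_{\mu_i}\log(f/\gamma)$, we have
\begin{equation}\label{eq:avg}
\sum_i\pi_ib_i\le\log M+\kappa .
\end{equation}
Moreover, $\log^+x\le x$ implies
\[
\sum_i\pi_i\max\{b_i-\log M,0\}\le\sum_i\pi_i\log^+\frac1{M\pi_i}+\kappa+\E_f\log^+\frac\gamma f\le\kappa+2 .
\]
Put $t=(\log M)/\Lambda$ and $x=(\cR^+-5\kappa-cK\log(KN))/\Lambda$, with a large universal $c$. We have shown that
\[
x\le\max\{2,1+5t\}\qquad\text{and}\qquad x\le m+6t/m\quad\text{for all integers }m\ge2 .
\]
If $2<x\le3$, then $t\ge(x-1)/5\ge x^2/27$. If $x>3$, let $m\ge2$ be an integer nearest to $x/2$. Then $t\ge m(x-m)/6\ge(x^2-1)/24\ge x^2/27$. In all cases, $x\le\max\{2,\sqrt{27t}\}$, which is \eqref{eq:main}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:ach}}\label{app:ach}

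The construction combines three known ideas: extracting binary digits with neurons \cite{bmm}, multiplying matrices packed into long integers (Kronecker substitution, see \cite{ziegler}), and the Newton--Schulz iteration \cite{schulz}, run with increasing precision.

An \emph{instruction} computes an affine function of a bounded number of stored values, or the ReLU of such a function. Since $x=\ReLU(x)-\ReLU(-x)$, an instruction costs $\cO(1)$ neurons and weights. Put $\nu=2S$.

\emph{1) Rounding.} The function $\ReLU(x/\delta+1)-\ReLU(x/\delta)$ equals $1_{\{x\ge0\}}$ outside $(-\delta,0)$. Given $x\in[-2^q,2^q)$, we add $2^q$. We then obtain the binary digits from the highest one down to the place $2^{-q'}$, each by comparing the remainder with a power of two and subtracting. This takes $\cO(q+q')$ instructions and rounds $x$ down to a multiple of $2^{-q'}$. It is exact unless $x$ lies below such a multiple at a distance in $(0,\delta)$.

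\emph{2) Matrix products.} Let $\bB,\bB'$ be $\nu\times\nu$ integer matrices with entries in $[0,2^q)$, and let $w=2q+\lceil\log_2\nu\rceil$. Pack the $l$th column of $\bB$ as $c_l=\sum_iB_{il}2^{w(i-1)}<2^{w\nu}$. Then
\[
\sum_lB'_{lj}c_l=\sum_i(\bB\bB')_{ij}2^{w(i-1)},\qquad0\le(\bB\bB')_{ij}<2^w .
\]
For a binary digit $\theta$ of $B'_{lj}$, we have $\theta c_l=\ReLU(c_l-2^{w\nu}(1-\theta))$. The left side therefore takes $\cO(\nu q)$ instructions. Extracting its $w\nu$ digits gives the $j$th column of $\bB\bB'$. The whole product takes $\cO(\nu^2(q+\log\nu))$ instructions. Signed entries are handled by adding a constant to all entries and correcting with row and column sums. Binary fractions are handled by scaling. Each digit can be used as soon as it is extracted, so only $\cO(\nu^2)$ values are stored at any time.

\emph{3) Inversion.} Let $\bA$ be the top left $S\times S$ block of $\bH$, and let $T$ be the smallest power of two with $T\ge4S\log P$. Define
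\begin{equation}\label{eq:good}
\mathcal G=\{\|\bA\|\le T,\ \|\bA^{-1}\|\le T\},\qquad
\bar\bA=\begin{bmatrix}\operatorname{Re}\bA&-\operatorname{Im}\bA\\\operatorname{Im}\bA&\operatorname{Re}\bA\end{bmatrix}.
\end{equation}
On $\mathcal G$, the singular values of $\bar\bA$ lie in $[1/T,T]$. Put
\[
\eta=\tfrac12T^{-4},\qquad\epsilon_i=(1-\eta)^{(3/2)^i},\qquad q_i=\lceil\log_2(20T^8/\epsilon_{i+1})\rceil,
\]
and let $t$ be the first index with $\epsilon_t\le P^{-1/2}/2$. Let $[\cdot]_i$ round each entry down to a multiple of $2^{-q_i}$. This changes a matrix by at most $\nu2^{-q_i}\le T2^{-q_i}$ in spectral norm. We compute
\[
\bX_0=T^{-2}[\bar\bA]_0^{\mathsf T},\qquad\bX_{i+1}=\big[\bX_i(2\bI-[\bar\bA]_i\bX_i)\big]_i\quad(0\le i<t).
\]
We claim that $\bE_i=\bI-\bar\bA\bX_i$ satisfies $\|\bE_i\|_\sigma\le\epsilon_i$ on $\mathcal G$. First, $\|\bE_0\|_\sigma\le1-T^{-4}+2^{-q_0}\le1-\eta$. If the claim holds for $i$, then $\|\bX_i\|_\sigma\le2T$. Hence $\bX_{i+1}=\bX_i(2\bI-\bar\bA\bX_i)+\mathbf F_i$ with $\|\mathbf F_i\|_\sigma\le(4T^2+1)T2^{-q_i}$. Since $\bE_{i+1}=\bE_i^2-\bar\bA\mathbf F_i$,
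\[
\|\bE_{i+1}\|_\sigma\le\epsilon_i^2+5T^42^{-q_i}\le\epsilon_{i+1}\big(\sqrt{1-\eta}+\eta/2\big)\le\epsilon_{i+1}.
\]
The matrix entries in step $i$ have $\cO(q_i)$ binary digits, so the step takes $\cO(\nu^2q_i)$ instructions. We have $t=\cO(\log T)$ and $\sum_{i\le t}\log(1/\epsilon_i)\le3\log(1/\epsilon_t)=\cO(\log P)$. The total is
\[
\cO\big(S^2(\log^2T+\log P)\big)=\cO\big(S^2(\log^2S+\log P)\big).
\]

Only the input entries can cause a rounding failure, because all later values lie on a fixed grid and we take $\delta$ below its spacing. Since $\bH$ has a density, a sufficiently small $\delta$ makes the probability of a failure at most $1/(2\log P)$. The choice of $\delta$ does not affect the size.

\emph{4) Sum rate.} For $j\le S$, use the upper and lower halves of the $j$th column of $\bX_t$ as the real and imaginary parts of $\bv_j$ on the first $S$ antennas. Set all other outputs to zero. On $\mathcal G$, in the absence of a rounding failure, every $k\le S$ has $|g_{kk}|\ge1/2$ and $\sum_{j\ne k}|g_{kj}|^2\le2\epsilon_t^2\le1/P$. Also, $\|\bV\|^2\le4ST^2$. Therefore
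\begin{equation}\label{eq:achsinr}
\mathrm{SINR}_k(\mathbf 1)\ge\frac{P}{20ST^2},\qquad k\le S .
\end{equation}
For any density, $\Pr(\mathcal G)\to1$ as $P\to\infty$, and the multiplexing gain is at least $S$.

Under Rayleigh fading, Markov's inequality gives $\Pr(\|\bA\|>T)\le S^2/T^2$. Further, $\|\bA^{-1}\|^2=\sum_k\chi_k^{-1}$, where $\chi_k$ is the squared distance from row $k$ to the span of the other rows. Each $\chi_k$ is exponential with mean one, so a union bound gives $\Pr(\|\bA^{-1}\|>T)\le S^2/T^2$. Thus \eqref{eq:achsinr} holds with probability at least $1-1/\log P$, and $\cR\ge S\log P-S-S\log(20ST^2)$.\hfill$\square$

Since only $\cO(S^2)$ values are stored at a time, the same computation is also performed by a layered ReLU network of width $\cO(S^2)$, with $\cO(1)$ layers per instruction.

\section{Proof of Theorem~\ref{thm:regions}}\label{app:regions}

\emph{1) Lower bound.} We work in one region as in Appendix~\ref{app:region}, with $\tau=\rho z_K$. By \eqref{eq:single} with $\cJ=[K]\setminus\{j\}$, we have $\Phi_j(\tau)\le(b+K-1)/(K-2)$ for every $j$. Use \eqref{eq:info} with $\cI=\cJ=[K]$, followed by \eqref{eq:det} at the level $K\tau$. This gives
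\[
b+\frac{K(b+K-1)}{K-2}\ge(K-1)\sum_j\Big[\log\Big(1+\frac{s_j}{K\tau}\Big)-a\Big]-K,
\]
and hence
\begin{equation}\label{eq:sharp}
b\ge\frac{K-2}{2}\sum_j\log\Big(1+\frac{s_j}{z_K}\Big)-\cO(K^2a).
\end{equation}
Let $\Delta=\sum_k(\Lambda+a-r_k)$. Each summand is nonnegative by \eqref{eq:one}, so $r_j\ge\Lambda+a-\Delta$ for all $j$. Put $\theta=z_1/z_K$. Inequality \eqref{eq:one} for user $K$ and $\tr\bQ_K\le Pz_1$ give $1+P\theta\ge e^{\Lambda-\Delta}$. If $\Lambda-\Delta\ge\log2$, then $\theta\ge e^{-\Delta}/2$ and
\[
s_j/z_K\ge\theta(e^{r_j}-1)\ge e^{\Lambda-2\Delta}/4 .
\]
Thus $\log(1+s_j/z_K)\ge\Lambda-2\Delta-\log4$. This inequality is trivial when $\Lambda-\Delta<\log2$. Substituting it in \eqref{eq:sharp},
\[
b\ge\frac{K(K-2)}{2}\Big[\Lambda-2\Big(K\Lambda-\sum_kr_k\Big)\Big]-\cO(K^3a).
\]
The same bound holds with $r_k=0$ on a region where $\bV$ vanishes, because $b\ge0$. We take the supremum over $\mathbf p$, apply Lemma~\ref{lem:power}, and average using \eqref{eq:avg}. The result is
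\[
\log M+\kappa\ge\frac{K(K-2)}{2}\big[\Lambda-2(K\Lambda-\cR^+)\big]-\cO\big(K^3\log(KN)\big).
\]
Multiplexing gain $K$ implies $K\Lambda-\cR^+\le o(\Lambda)$, which proves the lower bound.

\emph{2) Upper bound.} Define $\bA$, $T$, and $\mathcal G$ as in \eqref{eq:good} with $S=K$. Partition the box $[-T,T]^{2K^2}$ in the coordinates of $\bA$ into $P^{K^2/2+o(1)}$ cubes of side at most $P^{-1/4}/(4KT)$. Partition its complement into $4K^2$ convex sets. In each cube that meets $\mathcal G$, choose $\bA_0\in\mathcal G$, and use on the first $K$ antennas the affine policy
\[
\bV=\bA_0^{-1}(\bI-\bE),\qquad\bE=(\bA-\bA_0)\bA_0^{-1}.
\]
Elsewhere, put $\bV=\mathbf 0$. In such a cube, $\|\bE\|\le P^{-1/4}/2$, $\bA\bV=\bI-\bE^2$, and $\|\bV\|\le2T$. On $\mathcal G$, every user therefore has SINR at least $P/(20T^2)$. Since $\Pr(\mathcal G)\to1$, the multiplexing gain is $K$.\hfill$\square$

\section{Proof of Proposition~\ref{prop:gnn}(ii)}\label{app:gnn}

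We let the EdgeGNN sort the users and antennas and then simulate a given network. It can carry any value forward in two features. For $\theta\in\{0,1\}$ and $|x|\le B$, it can also compute
\begin{equation}\label{eq:gate}
\theta x=\ReLU\big(x+B-2B(1-\theta)\big)-B\theta .
\end{equation}

Almost surely, the row sums of $\operatorname{Re}\bH$ are distinct, and so are the column sums. We may assume $\epsilon<1$. We can then choose a bound $B$, a finite grid, and a margin $\delta_0>0$ such that the following event $\mathcal E$ has probability at least $1-\epsilon/K$. On $\mathcal E$, $\|\bH\|\le B$, the row sums lie in distinct grid intervals, the column sums lie in distinct grid intervals, and none of these sums is within $\delta_0$ of a grid point. These choices do not depend on $P$.

On $\mathcal E$, a fixed number of layers \eqref{eq:gnn} of fixed width performs the following steps exactly.
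\begin{enumerate}
\item Edge $(k,n)$ obtains its row sum and column sum by pooling. With the step function of Appendix~\ref{app:ach}, it computes the indicators of the intervals that contain them.
\item Pooling these indicators gives the number of rows, and of columns, in each interval. The rank of row $k$ is the sum over the intervals of its indicator times the cumulative count. This is computed by \eqref{eq:gate}, and so is the rank of column $n$.
\item For each $(k',n')$, the edge computes the indicator that its two ranks are $(k',n')$, and multiplies its channel entry by this indicator using \eqref{eq:gate}.
\item Pooling over rows and then over columns gives every edge the whole sorted matrix $\widetilde\bH$.
\end{enumerate}
Each edge now runs the same layered network on $\widetilde\bH$, with $\mathbf W_2=\mathbf W_3=\mathbf 0$. It then selects the output entry belonging to its ranks by \eqref{eq:gate}. Sorting the channel and undoing the permutations in the precoder leaves the sum rate unchanged.

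If the simulated network is \eqref{eq:adj}, its outputs are bounded by $B$ on $\mathcal E$, and the EdgeGNN does not depend on $P$. The matrix $\widetilde\bH$ has a density, so Fatou's lemma gives a gain of at least $2\Pr(\mathcal E)\ge2-\epsilon$.

For the second claim, simulate the layered network of Appendix~\ref{app:ach}, with $S=K$ and the density of $\widetilde\bH$. Outside an event of vanishing probability, its outputs are bounded by $2T$ and satisfy \eqref{eq:achsinr}. We use the bound $2T$ in the final selection. The gain is at least $K\Pr(\mathcal E)\ge K-\epsilon$, the width does not depend on $P$, and the depth is $\cO(\log P)$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:degree}}\label{app:degree}

Here expectations are taken under $f$, and constants may depend on $K$, $N$, $D$, and $f$. Every SINR is at most $P\|\bH\|^2$, so for the upper bound we may assume $K>D+1$.

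Let $|\cJ|=D+1$, and let $\bv$ be a polynomial vector of degree at most $D$ such that $\bh_k^\He\bv$ vanishes identically for every $k\in\cJ$. We claim that $\bv=\mathbf 0$. Decompose $\bv$ into components that are homogeneous in each $\bh_k$, $k\in\cJ$, under real scaling. Each component satisfies the same identities. It also has degree zero in some $\bh_k$ with $k\in\cJ$. It is then independent of $\bh_k$ and orthogonal to every value of $\bh_k$, so it vanishes.

These polynomial vectors form a finite-dimensional space. Hence there is a constant $c$ such that, for all such $\cJ$ and every $\bv$ of degree at most $D$,
\begin{equation}\label{eq:norms}
\E\|\bv\|^2\le c\,\E\sum_{k\in\cJ}|\bh_k^\He\bv|^2 .
\end{equation}
Extend the beams of all $M$ pieces to polynomials on the whole space. Let $\xi$ be the maximum of $1$ and of the ratios $\|\bv\|^2/\sum_{k\in\cJ}|\bh_k^\He\bv|^2$, over all nonzero beams $\bv$ of all pieces and all $\cJ$ of size $D+1$. By \eqref{eq:cw} and \eqref{eq:norms}, $\E\log\xi=\cO(1+\log M)$.

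Fix $\bH$ and $\mathbf p$ with nonzero transmitted power, and let $j$ maximize $p_j\|\bv_j\|^2$. By the definition of $\xi$, at most $D$ users have $|g_{kj}|^2<\|\bv_j\|^2/((D+1)\xi)$. Any other user $k\ne j$ satisfies
\[
\mathrm{SINR}_k(\mathbf p)\le\frac{\|\bH\|^2p_j\|\bv_j\|^2}{p_j|g_{kj}|^2}\le(D+1)\xi\|\bH\|^2 .
\]
At most $D+1$ users remain, each with SINR at most $P\|\bH\|^2$. The sum rate is thus at most $(D+1)\Lambda+K\log(1+(D+1)\xi\|\bH\|^2)$ for every $\mathbf p$. Taking expectations proves the upper bound.

For attainability, let $\bA$ be the top left block of $\bH$ of size $D+1$. The policy $\operatorname{adj}(\bA)$ has degree $D$. It gives $D+1$ users the SINR $P|\det\bA|^2/\|\operatorname{adj}(\bA)\|^2$, which is almost surely a positive multiple of $P$. By Fatou's lemma, its multiplexing gain is $D+1$.\hfill$\square$

\end{document}
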